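# Sharp Computational Limits on Certifying Feature Diversity in Exploration-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free, covariate diversity, hardness of approximation, semidefinite programming.

## Summary

Greedy Least-Squares Value Iteration (LSVI) learns without exploration in linear Bellman complete MDPs whose diversity constant $\lambda_0$ is positive. We ask whether this hypothesis, or a substitute for it, can be checked by someone who knows the features and dynamics but not the rewards. Assuming P ≠ NP, we find the exact limit in two settings: two-step MDPs, and low-rank MDPs of any horizon.

## Contribution(s)

1. For two-step Bellman complete MDPs with a fixed number of actions and a fixed branching rank, we determine the level of relative diversity above which $\lambda_0$ can be certified in polynomial time. Below that level, it is NP-hard to distinguish diverse instances from instances where LSVI has linear regret for some reward.
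   **Context:** The diversity condition is due to Civitavecchia & Papini (2025). For two actions, the certificate is that of Ben-Tal & Nemirovski (2002). The matching lower bound is our main result.
2. In low-rank MDPs with features in the unit ball, the lower bound $\lambda_0^2$ can be certified in polynomial time. Improving the exponent is NP-hard.
   **Context:** This separates the two model classes considered by Civitavecchia & Papini (2025).
3. The factor in the Matrix Cube Theorem is optimal among polynomial-time algorithms for every rank $p\ge2$, unless P = NP.
   **Context:** Helton et al. (2019) proved sharpness for the semidefinite relaxation. The case $p=2$ follows from Briët et al. (2017).

## Abstract

We study the complexity of certifying the feature diversity that makes greedy LSVI a no-regret algorithm. The input is a finite MDP with known dynamics, $d$-dimensional features in the unit ball, and unknown linear rewards. For two-step Bellman complete MDPs, we prove a sharp threshold in terms of diversity relative to uniform exploration. With two actions and successor features of rank at most $b$, it equals
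$$1-\frac{\Gamma((b+1)/2)}{\sqrt\pi\,\Gamma(b/2+1)}.$$
A semidefinite program succeeds above the threshold, and certification is NP-hard below it. The threshold tends to one with $b$. Hence, unless P = NP, no efficient test accepts all instances with nearly maximal diversity while rejecting all those on which LSVI can have linear regret. In low-rank MDPs, a diversity of $\lambda_0$ always yields an efficient certificate of $\lambda_0^2$, and improving this exponent is NP-hard.

## 1 INTRODUCTION

Civitavecchia & Papini (2025) bound the regret of greedy LSVI by $\tilde{\mathcal O}(H^3\sqrt{dK/\lambda_0})$ under linear Bellman completeness. The constant $\lambda_0$ measures how well every policy covers the feature space. Their result is intended for applications where exploration is dangerous, and there one would want to verify the hypothesis before switching exploration off. They note that $\lambda_0$ is hard to measure even in their synthetic experiments, because its definition ranges over all policies and parameters.

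A natural improvement would replace the hypothesis with a checkable one that still covers the most diverse instances. We determine when this is possible. The test is given the full transition kernel and feature map. Only the rewards, which remain to be learned, are withheld.

The answer depends on the *relative diversity* $\kappa\in[0,1]$, the fraction of the covariance of uniform exploration that every policy is guaranteed to collect. For two-step problems with two actions, the critical value of $\kappa$ is $1-2/\pi$ if the successor features of each action span a line, and $1/2$ if they span a plane. It tends to one as their rank grows. Our hard instances either satisfy the diversity assumption or make LSVI fail, so the lower bound applies to every sufficient condition for the success of LSVI.

The main technical step is a short amplification lemma. It shows that it is NP-hard to distinguish a subspace containing a vector with one nonzero entry per block from a subspace in which the largest entries of the blocks always carry a negligible share of the squared norm.

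Section 2 defines the problem. Section 3 gives the certificate and states the results. Section 4 states two lemmas and proves the main theorem. Section 5 discusses earlier work, and the remaining proofs are in the appendices.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. An expectation over a finite index set is a uniform average.

### 2.1 Environments and Greedy Learning

An *environment* $(\mathcal S,\mathcal A,H,\mathbb P,\mu,\phi)$ is a finite episodic MDP without rewards. It has $A=|\mathcal A|$ actions, kernels $\mathbb P_h$, initial distribution $\mu$, and features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. Algorithms receive it as tables of rational numbers. Policies $\pi=(\pi_h)$ are deterministic, and $\rho_h^\pi$ is the state distribution at step $h$. A *linear reward* has the form $r_h=\langle\phi,\theta_h\rangle$ and takes values in $[-1,1]$. Let
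$$\mathcal W=\{w:|\langle\phi(s,a),w\rangle|\le H\text{ for all }s,a\}.$$

LSVI is Algorithm 1 of Civitavecchia & Papini (2025). Before each episode, for $h=H,\dots,1$, it ridge-regresses the targets $r_h+\max_aQ_{h+1}(s_{h+1},a)$ on the past step-$h$ features. It projects the result onto $\mathcal W$ in the norm of the design matrix, which gives a linear $Q_h$. It then acts greedily. Its regret is $R(K)=\sum_{k\le K}\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^{\pi_k}(s)]$.

### 2.2 Linear Bellman Completeness and Low Rank

An environment is *complete* if, for every linear reward, step $h$ and $w'\in\mathcal W$, some $w\in\mathcal W$ satisfies
$$\langle\phi(s,a),w\rangle=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}\max_{a'}\langle\phi(s',a'),w'\rangle\quad\text{for all }s,a.$$
It is *low-rank* if $\mathbb P_h(s'|s,a)$ is linear in $\phi(s,a)$ for every $h$ and $s'$.

### 2.3 Diversity

The best constant in Assumption 3.2 of Civitavecchia & Papini (2025) is
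$$\lambda_0=\min_{h,\pi,w\in\mathcal W}\lambda_{\min}\Big(\mathbb E_{s\sim\rho_h^\pi}\big[\phi\phi^\top\,\mathbb I\{\langle\phi,w\rangle\ge\max_a\langle\phi(s,a),w\rangle\}\big]\Big),$$
where $\phi=\phi(s,\pi_h(s))$. Taking traces shows that $\lambda_0\le1/d$.

The minimum over $w$ can be removed. Call a state *passive* if all its actions have the same feature vector $\phi(s)$, and set
$$F_h^\pi=\sum_{s\text{ passive}}\rho_h^\pi(s)\,\phi(s)\phi(s)^\top .$$

**Proposition 2.1.** *In every environment, $\lambda_0=\min_{h,\pi}\lambda_{\min}(F_h^\pi)$.*

Let $U_h=\mathbb E[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$ under uniformly random actions. The *relative diversity* is
$$\kappa=\max\{c:F_h^\pi\succeq cU_h\text{ for all }h,\pi\},$$
with $\kappa=0$ if some $U_h$ is singular. If $U_h=I/d$ for all $h$, then $\kappa=d\lambda_0$. We use $\kappa$ because $d\lambda_0$ can be inflated by appending unrelated coordinates, and because $\kappa$ is invariant under a change of basis.

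A two-step environment has *branching rank* at most $b$ if, for every $(s,a)$, the features of the passive states in the support of $\mathbb P_1(\cdot|s,a)$ span at most $b$ dimensions.

## 3 CERTIFYING DIVERSITY

### 3.1 Algorithm

Let $H=2$. The matrix $F_1$ does not depend on the policy. For the second step, define
$$M_{s,a}=\mu(s)\sum_{s'\text{ passive}}\mathbb P_1(s'|s,a)\,\phi(s')\phi(s')^\top,\qquad \bar M=\frac1A\sum_{s,a}M_{s,a}.$$
Then $F_2^\pi=\sum_sM_{s,\pi_1(s)}$ and $\bar M\preceq U_2$. The certificate assigns to each state a matrix lying below the contribution of every action.

> **Algorithm 1**
> 1. If $\bar M$ is singular, return $\hat\lambda=0$.
> 2. Compute the largest $\tau$ for which there are symmetric matrices $N_s$ with $N_s\preceq M_{s,a}$ for all $s,a$ and $\sum_sN_s\succeq\tau\bar M$.
> 3. Return $\hat\lambda=\min\{\lambda_{\min}(F_1),\ \tau\lambda_{\min}(\bar M)\}$.

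Throughout, computing a real number in polynomial time means computing $j$ bits of it in time polynomial in $j$ and the input size.

### 3.2 The Threshold

Write $y\in(\mathbb R^b)^A$ in blocks as $(y^1,\dots,y^A)$. Let $\mathcal G$ be the class of nonzero random vectors $G=G_1+\dots+G_A$, where the $G_a$ are independent centered Gaussians and block $a$ of $G_a$ is zero. Define
$$\kappa^*(A,b)=\sup_{G\in\mathcal G}\frac{\mathbb E\min_a\|G^a\|^2}{A^{-1}\,\mathbb E\|G\|^2}.\tag{1}$$

**Proposition 3.1.** *For $A\ge2$ and $b\ge1$ we have $0<\kappa^*(A,b)<1$. Moreover,*
$$\kappa^*(2,b)=1-\frac{\Gamma((b+1)/2)}{\sqrt\pi\,\Gamma(b/2+1)}.$$
*In particular, $\kappa^*(2,1)=1-2/\pi$, $\kappa^*(2,2)=1/2$, and $\kappa^*(2,b)\to1$ as $b\to\infty$.*

**Theorem 3.2.** *On two-step environments with $A$ actions and branching rank at most $b$, Algorithm 1 runs in polynomial time and satisfies*
$$\Big(\sqrt\kappa-\sqrt{\kappa^*(A,b)}\Big)_+^2\,\lambda_0\ \le\ \hat\lambda\ \le\ \lambda_0 .$$

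At any fixed distance above the threshold, $\lambda_0$ is therefore certified up to a constant factor.

### 3.3 Hardness Below the Threshold

**Theorem 3.3.** *Fix $A\ge2$, $b\ge1$ and $\varepsilon>0$, and write $\kappa^*=\kappa^*(A,b)$. Consider complete two-step environments with $A$ actions, branching rank at most $b$, and $\|dU_h-I\|\le\varepsilon$ for $h=1,2$. It is NP-hard to distinguish the following cases.*

- ***Diverse:*** *$\kappa\ge\kappa^*-\varepsilon$ and $\lambda_0\ge(\kappa^*-\varepsilon)/d$.*
- ***Failing:*** *$\lambda_0=0$, and for some linear reward LSVI has $\liminf_KR(K)/K>0$ with probability at least $1-\varepsilon$. This holds for every positive ridge parameter and every tie-breaking rule.*

The reduction sends unsatisfiable formulas to diverse environments. Taking $A=2$ and $b$ large gives the following.

**Corollary 3.4.** *Fix $\varepsilon>0$, and consider tests on complete environments with two steps and two actions. Suppose a test rejects every failing environment, and accepts whenever $\kappa\ge1-\varepsilon$ and $\lambda_0\ge(1-\varepsilon)/d$. If it runs in polynomial time, then P = NP. If acceptance has polynomial-size witnesses checkable in polynomial time, then NP = coNP.*

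### 3.4 Low-Rank Environments

Low-rank structure always permits a certificate, at a quadratic loss.

**Theorem 3.5.**

*(a) For low-rank environments with any horizon and any number of actions, a number in $[\lambda_0^2,\lambda_0]$ can be computed in polynomial time.*

*(b) For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\lambda_0=1/(2d)$ from $\lambda_0\le d^{-2+\varepsilon}$. This holds for low-rank environments with two steps, two actions and features in the probability simplex.*

### 3.5 The Matrix Cube Problem

Given $B_0\succ0$ and symmetric matrices $B_1,\dots,B_n$ of rank at most $p$, let $\varrho$ be the largest number such that $B_0+\sum_sz_sB_s\succeq0$ whenever $\|z\|_\infty\le\varrho$. The Matrix Cube Theorem (Ben-Tal & Nemirovski, 2002) approximates $\varrho$ in polynomial time within the factor $\vartheta(p)$ defined by
$$\frac1{\vartheta(p)}=\min_{\|\alpha\|_1=1}\mathbb E\Big|\sum_{i=1}^p\alpha_i\xi_i^2\Big|,\qquad\xi\sim\mathcal N(0,I_p).$$

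**Theorem 3.6.** *For every $p\ge2$ and $1\le c<\vartheta(p)$, computing a number in $[\varrho/c,\varrho]$ is NP-hard.*

## 4 ANALYSIS

A *formula* is a 3-CNF formula with three distinct variables per clause. It is *far* if every assignment violates at least a tenth of the clauses. Distinguishing satisfiable formulas from far ones is NP-hard (Håstad, 2001). This is the only hardness result we use.

We need two lemmas, proved in Appendices A and B. The first is the amplification step.

**Lemma 4.1.** *For every $\eta>0$ there are an integer $D$ and a polynomial-time algorithm that maps a formula to a finite set $\mathcal V$ and a rational basis of a subspace $\mathcal H\subseteq(\mathbb R^D)^{\mathcal V}$, with the following properties.*

*(a) If the formula is satisfiable, then $\mathcal H$ contains a vector $u$ whose blocks $u_v$ are all standard basis vectors.*

*(b) If the formula is far, then $\mathbb E_v\|u_v\|_\infty^2\le\eta\,\mathbb E_v\|u_v\|^2$ for every $u\in\mathcal H$.*

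The second lemma makes it hard to tell a prescribed discrete distribution from the Gaussian with the same covariance.

**Lemma 4.2.** *Let $Z$ be uniform on a finite multiset in $\mathbb Q^p$ that is symmetric about the origin, and let $G\sim\mathcal N(0,\mathbb EZZ^\top)$. Let $f:\mathbb R^p\to\mathbb R$ be continuous with $f(ty)=t^2f(y)$, and let $\delta>0$. A polynomial-time algorithm maps a formula to rational matrices $Y_1,\dots,Y_n\in\mathbb Q^{p\times m}$, a rational positive definite quadratic form $q$ on $\mathbb R^m$, and a vector $g\in\mathbb Q^m$, with the following properties.*

*(a) $\mathbb E_s\|Y_su\|^2=q(u)\,\mathbb E\|Z\|^2$ for every $u$.*

*(b) If the formula is satisfiable, there is $u$ with $q(u)=\langle g,u\rangle=1$ such that $Y_su$, for uniform $s\in[n]$, has the law of $Z$.*

*(c) If the formula is far, then $|\mathbb E_sf(Y_su)-q(u)\,\mathbb Ef(G)|\le\delta\,q(u)$ for every $u$.*

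**Proof of Theorem 3.3.** We may take $\varepsilon$ rational and smaller than $\kappa^*$. We prove the theorem with $3\varepsilon$ in place of $\varepsilon$.

*Step 1: a hard family of matrices.* Choose $G\in\mathcal G$ whose ratio in (1) exceeds $\kappa^*-\varepsilon/2$. The covariance of $G_a$ is a finite sum of matrices $zz^\top$ with $z^a=0$. The ratio is continuous in the covariance and invariant under scaling. We can therefore perturb these vectors to rational ones, keeping their zero blocks, and let $Z$ be uniform on them and their negatives. Every atom of $Z$ has a zero block, and the Gaussian with the covariance of $Z$ still has ratio above $\kappa^*-\varepsilon/2$.

Put $c=\mathbb E\|Z\|^2/A$. Apply Lemma 4.2 with $f(y)=\min_a\|y^a\|^2$ and $\delta=c\varepsilon/2$. Let $L_{s,a}\in\mathbb Q^{b\times m}$ be block $a$ of $Y_s$. For $\sigma\in\mathcal A^n$, set
$$C_\sigma=\mathbb E_s\,L_{s,\sigma_s}^\top L_{s,\sigma_s},\qquad\bar C=\mathbb E_{s,a}\,L_{s,a}^\top L_{s,a}.$$
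Part (a) gives $u^\top\bar Cu=c\,q(u)$. By rational Gram–Schmidt and rescaling, we can change basis so that $I\preceq\bar C\preceq(1+\varepsilon)I$. We also rescale $g$ so that $\|g\|\le1$. Parts (c) and (b) now give:

- If the formula is far, then $C_\sigma\succeq(\kappa^*-\varepsilon)I$ for every $\sigma$.
- If it is satisfiable, there are a unit vector $u$ and a selection $\sigma$ with $\langle g,u\rangle>0$ and $L_{s,\sigma_s}u=0$ for all $s$.

*Step 2: the environment.* Let $N$ be the least integer with $N^2\ge\max\{2nA,\ b/\varepsilon\}$. Since $\bar C\preceq2I$, every row of every $L_{s,a}$ has norm at most $N$.

Split $\mathbb R^d$ into orthogonal components: a *core* $\mathbb R^m$, an axis $e_{s,a}$ for each $s\in[n]$ and $a\in\mathcal A$, an axis $e_0$, and some padding axes. Write $[x]$ for the passive state with feature $x$. There are two kinds of non-passive states:

- Each $s\in[n]$ is a state, where action $a$ has feature $e_{s,a}/N^2$.
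- At a state $\dagger$, the first action has the core feature $g$ and the other actions have feature $e_0$.

The initial distribution is proportional to the weights below. Signs in transitions are uniformly random.

| Initial state | Weight | Next state |
|---|---|---|
| $s\in[n]$, under action $a$ | $bN^2/n$ | $[\pm x/N]$, with $x$ a uniform row of $L_{s,a}$ |
| $[e_{s,a}/N^2]$ | $N^4$ | $[\pm e_{s,a}/N^2]$ |
| $[e_j]$, $j$ a padding axis | $1$ | $[\pm e_j]$ |
| $[e_j]$, $j$ a core axis | $1$ | $[0]$ |
| $[e_0/4]$ | $16$ | by the rule below |

Under $\mathbb P_1$, any pair with feature $te_0$, where $t\in\{1/4,1\}$, moves to $[e_0]$ with probability $t/4$, to $\dagger$ with probability $t\varepsilon/4$, and to $[0]$ otherwise. All unspecified transitions, including those of $\mathbb P_2$, lead to $[0]$.

The total weight is $W=d+bN^2+nA(N^4-1)+15$. Polynomially many padding axes ensure $d\le W\le(1+\varepsilon)d$. All features have norm at most one, and the branching rank is at most $b$. The features span $\mathbb R^d$, so $\mathcal W$ is compact and convex.

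*Step 3: completeness.* Fix $w'\in\mathcal W$. At step 2 the expected next value is zero. At step 1, transitions with a random sign contribute zero, so the expected next value is $\beta\langle\phi(s,a),e_0\rangle$, where
$$\beta=\tfrac14\big(\langle e_0,w'\rangle+\varepsilon\max\{\langle e_0,w'\rangle,\langle g,w'\rangle\}\big).$$
Both $e_0$ and $g$ are features, so $|\beta|\le1$. Adding a linear reward gives a linear function bounded by $2=H$, as required.

*Step 4: diversity.* If $\pi_1$ makes the selection $\sigma$ on $[n]$, the table gives
$$WF_1^\pi=I,\qquad WF_2^\pi=C_\sigma\oplus I .$$
The states in $[n]$ add at most $(b/N^2)I\preceq\varepsilon I$ to $WU_1$. The state $\dagger$ has probability $\varepsilon/W$ at step 2, so it adds at most $\varepsilon I$ to $WU_2$. Hence $I\preceq WU_h\preceq(1+2\varepsilon)I$, and $\|dU_h-I\|\le2\varepsilon$.

For a far formula, Step 1 and Proposition 2.1 show that $\kappa$ and $d\lambda_0$ are both at least $(\kappa^*-\varepsilon)/(1+2\varepsilon)\ge\kappa^*-3\varepsilon$. For a satisfiable formula, some $C_\sigma$ is singular, so $\lambda_0=0$.

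*Step 5: failure of LSVI.* Let the formula be satisfiable, and take $u$ and $\sigma$ from Step 1. Put $\Delta=\langle g,u\rangle/2$. At both steps use the reward parameter
$$\theta=u+\Delta e_0+\sum_se_{s,\sigma_s}.$$
Every feature lies in a single component, so rewards lie in $[-1,1]$. For the same reason, the design matrices are block diagonal and $\mathcal W$ is a product over the components. Regression and projection therefore act on each component separately. Projection fixes a zero component, and on an axis it clips to a symmetric interval.

Consider the event on which both of the following hold:

- For every $s\in[n]$, the state $[e_{s,\sigma_s}/N^2]$ occurs as an initial state before $s$ does.
- The state $[e_0]$ occurs at step 2 before $\dagger$ does.

These occurrences do not depend on the actions. By a union bound, the event fails with probability at most $b/N^2+\varepsilon\le2\varepsilon$.

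On this event, we claim that LSVI always plays $\sigma_s$ at $s$ and never plays the first action at $\dagger$. Suppose this has held in all earlier episodes.

At step 2, all observed core features are orthogonal to $u$. Their targets vanish, so the core estimate is zero. The estimate on $e_0$ is positive once $[e_0]$ has been seen. The estimate on $e_{s,a}$ lies in $[0,1)$ if $a=\sigma_s$, by ridge shrinkage, and is zero otherwise.

At step 1, it follows that every target on the axis $e_{s,\sigma_s}$ is strictly positive. Every target on an axis $e_{s,a}$ with $a\ne\sigma_s$ is zero. So whenever $s$ is visited, $\sigma_s$ is the unique greedy action. Whenever $\dagger$ is visited, its first action has estimate zero and the others have a positive estimate. This proves the claim by induction.

At $\dagger$, the first action pays $2\Delta$ and the others pay $\Delta$. Every episode after the first visit to $[e_0]$ therefore contributes at least $\varepsilon\Delta/W$ to the regret. □

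## 5 RELATED WORKS

### 5.1 Diversity Conditions

Exploration-free guarantees for linear contextual bandits go back to Bastani et al. (2021) and Kannan et al. (2018). Civitavecchia & Papini (2025) extend them to MDPs. Comparing the covariance of selected actions with that of all actions, as $\kappa$ does, is close to the balanced covariance condition of Oh et al. (2021). Liang et al. (2026) obtain exploration-free guarantees from exogenous structure. Slivkins et al. (2025) characterize the asymptotic success of greedy learning over finite model classes. We know of no earlier complexity result for the diversity constant of an MDP.

### 5.2 Certification and Hardness of Approximation

The restricted isometry property is another statistical hypothesis that is hard to certify (Bandeira et al., 2013; Weed, 2018).

For two actions, Algorithm 1 is the relaxation of Ben-Tal & Nemirovski (2002), and our analysis adapts their Gaussian argument to any number of actions. Helton et al. (2019) evaluated $\vartheta(p)$ and proved that it is the exact gap of that relaxation. Their formula gives $\kappa^*(2,b)=1-1/\vartheta(2b)$. We claim neither the two-action certificate nor this constant as new. Theorem 3.6 extends optimality to all polynomial-time algorithms. For $p=2$ this follows from the $\pi/2$ hardness of the little Grothendieck problem (Briët et al., 2017). To our knowledge it is new for $p>2$.

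Encoding constraints as a subspace and then applying the central limit theorem is the approach of Guruswami et al. (2016) and Briët et al. (2017). Their reductions from smooth Label Cover bound the *fraction* of blocks with a large coordinate. That does not suffice for our quadratic objective, because a few blocks can carry most of the squared norm. Lemma 4.1 supplies the required second-moment bound. Its polynomial-rate repetition is in the spirit of Feige & Kilian (2000). Raghavendra (2008) turns relaxation gaps into hardness under the Unique Games Conjecture, which we do not need.

## 6 CONCLUSION

Under linear Bellman completeness, and unless P = NP, no efficiently checkable sufficient condition for the success of LSVI covers even the nearly maximally diverse environments. For two-step problems with bounded branching rank, a semidefinite program attains the optimal certification threshold. Low-rank environments always admit a certificate, at an optimal quadratic loss.

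These lower bounds are worst-case and concern tests run before the rewards are known. They leave room for monitoring the design matrix during learning, as the Greedy-First algorithm of Bastani et al. (2021) does. The exact thresholds for longer horizons with bounded branching remain open.

# Supplementary Materials

## A Proof of Lemma 4.1

*The base space.* Let $V$ be the set of clauses. Identify the seven satisfying assignments of each clause with $[7]$, and write $\ell(j)\in\{\pm1\}$ for the value that assignment $\ell$ gives to variable $j$. Let $\mathcal H_0$ be the space of functions $x:V\times[7]\to\mathbb R$ for which there are reals $t$ and $(z_j)$ with
$$\sum_\ell x(v,\ell)=t,\qquad\sum_\ell x(v,\ell)\,\ell(j)=z_j$$
for every clause $v$ and every variable $j$ of $v$.

Let $x_{(2)}(v)$ be the second largest of the numbers $|x(v,\ell)|$. We claim that, for a far formula,
$$t^2\le640\,\mathbb E_v\,x_{(2)}(v)^2.\tag{2}$$
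This is trivial if $t=0$, so scale to $t=1$. Suppose $x_{(2)}(v)<1/8$, and let $\ell^*$ maximize $|x(v,\ell)|$. At most four labels disagree with $\ell^*$ on a given variable $j$ of $v$. Hence
$$z_j\,\ell^*(j)=1-2\sum_{\ell:\,\ell(j)\ne\ell^*(j)}x(v,\ell)>0 .$$
So the assignment $\operatorname{sign}(z)$, with zeros resolved arbitrarily, satisfies $v$. At least a tenth of the clauses must therefore have $x_{(2)}(v)\ge1/8$, which proves (2).

*The tensor power.* Fix an integer $k\ge4487/\eta$. Set $\mathcal V=V^k$, $D=7^k$ and $\mathcal H=\mathcal H_0^{\otimes k}$. Linear algebra gives a rational basis in polynomial time. An element $u\in\mathcal H$ is a function of $v\in V^k$ and $\ell\in[7]^k$. Fixing all pairs $(v_j,\ell_j)$ except one leaves an element of $\mathcal H_0$.

Given a satisfying assignment, let $x(v,\ell)$ indicate that $\ell$ is its restriction to $v$. Then $x\in\mathcal H_0$, and $x^{\otimes k}$ proves (a).

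For (b), fix $u\in\mathcal H$. Write $\ell\sim_i\ell'$ if the two labels differ in coordinate $i$ only. Define
$$T_i(v)=\max_{\ell_{-i}}\Big|\sum_{\ell_i}u_v(\ell)\Big|,\qquad m_i(v)=\max_{\ell\sim_i\ell'}\min\{u_v(\ell)^2,u_v(\ell')^2\}.$$
By the definition of $\mathcal H_0$, the sums in $T_i(v)$ do not depend on $v_i$. Fix $v_{-i}$ and a maximizing $\ell_{-i}$, and apply (2) to the resulting element of $\mathcal H_0$. Averaging over $v_{-i}$ gives
$$\mathbb E_vT_i(v)^2\le640\,\mathbb E_vm_i(v).\tag{3}$$

Next fix $v$, and for each $i$ choose a pair attaining $m_i(v)$. View these $k$ pairs as edges on $[7]^k$. They form a forest, because a cycle would change some coordinate exactly once. Root each tree and assign each edge to its child endpoint. This assignment is injective, so
$$\sum_im_i(v)\le\|u_v\|^2.\tag{4}$$

Finally, let $\ell^*$ attain $\|u_v\|_\infty$. For each $i$,
$$\|u_v\|_\infty\le T_i(v)+\sum_{\ell\sim_i\ell^*}|u_v(\ell)| .$$
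The right side has seven terms, and the neighbors of $\ell^*$ for different $i$ are distinct. Applying Cauchy–Schwarz and summing over $i$ gives
$$k\|u_v\|_\infty^2\le7\sum_iT_i(v)^2+7\|u_v\|^2.$$
By (3) and (4), $k\,\mathbb E_v\|u_v\|_\infty^2\le7\cdot641\,\mathbb E_v\|u_v\|^2$. Since $7\cdot641=4487$, this proves (b). □

## B Proof of Lemma 4.2

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For a vector $x$ of any finite length, define $\Psi(x)=\mathbb Ef(\sum_\ell x_\ell Z_\ell)$.

Consider any sequence of unit vectors $x$ with $\|x\|_\infty\to0$. By Lindeberg's theorem, $\sum_\ell x_\ell Z_\ell$ converges in law to $G$. These sums have uniformly bounded fourth moments, and $|f(y)|=\mathcal O(\|y\|^2)$. Hence $\Psi(x)\to\mathbb Ef(G)$.

So there is $\gamma>0$, independent of the length of $x$, such that $|\Psi(x)-\mathbb Ef(G)|\le\delta/2$ for all unit $x$ with $\|x\|_\infty\le\gamma$. For arbitrary unit $x$, the same difference is bounded by a constant $C>0$ depending only on $f$ and $Z$. By homogeneity, every $x$ satisfies
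$$\big|\Psi(x)-\|x\|^2\,\mathbb Ef(G)\big|\le\frac\delta2\|x\|^2+\frac C{\gamma^2}\|x\|_\infty^2.\tag{5}$$

Apply Lemma 4.1 with $\eta=\delta\gamma^2/(2C)$, and identify $\mathcal H$ with $\mathbb R^m$ through its basis. Let $s$ range over all tuples $(v,z_1,\dots,z_D)$, where $v\in\mathcal V$ and each $z_\ell$ belongs to the multiset defining $Z$. Since $D$ is constant, there are polynomially many tuples. Set
$$Y_su=\sum_\ell u_v(\ell)z_\ell,\qquad q(u)=\mathbb E_v\|u_v\|^2,\qquad\langle g,u\rangle=\mathbb E_v\sum_\ell u_v(\ell).$$
Part (a) holds because the $Z_\ell$ are independent and centered. Part (b) holds for the vector of Lemma 4.1(a). For (c), note that $\mathbb E_sf(Y_su)=\mathbb E_v\Psi(u_v)$, average (5) over $v$, and apply Lemma 4.1(b). □

## C Other Proofs

**Proof of Proposition 2.1.** At a passive state, the indicator in the definition of $\lambda_0$ equals one. So the matrix in that definition dominates $F_h^\pi$.

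Conversely, $\mathcal W$ contains a ball around zero and there are finitely many features. Some $w\in\mathcal W$ therefore gives different values to different features. Given $h$ and $\pi$, replace $\pi_h$ by a rule that minimizes $\langle\phi(s,a),w\rangle$. This leaves $\rho_h^\pi$ unchanged and makes the indicator vanish at every non-passive state. The matrix then equals $F_h^\pi$. □

**Proof of Proposition 3.1.** The standard Gaussian belongs to $\mathcal G$, so $\kappa^*>0$. The ratio in (1) is at most one. It attains its supremum, because the tuples of covariances of $(G_a)$ with total trace one form a compact set. If the ratio were one, all blocks would have equal norm throughout the support of $G$. That support contains the support of each $G_a$, where block $a$ vanishes. Every $G_a$ would then be zero, a contradiction.

For $A=2$, the blocks $G^1$ and $G^2$ are arbitrary independent centered Gaussians. After diagonalization, the numerator of (1) is
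$$\mathbb E\min\Big\{\sum_{i\le b}\alpha_i\xi_i^2,\ \sum_{i>b}\alpha_i\xi_i^2\Big\},\qquad\alpha\in\mathbb R_+^{2b},\quad\xi\sim\mathcal N(0,I_{2b}).$$
This is concave in $\alpha$. It is invariant under permuting either half and under swapping the halves. For fixed $\sum_i\alpha_i$, it is therefore maximized when all $\alpha_i$ are equal. Thus $\kappa^*(2,b)=\mathbb E\min\{X,X'\}/b$ for independent $\chi_b^2$ variables $X,X'$.

The variable $T=(X-X')/(X+X')$ is independent of $X+X'$ and has density proportional to $(1-t^2)^{b/2-1}$ on $[-1,1]$. Hence $\kappa^*(2,b)=1-\mathbb E|T|$, and integration gives the formula. □

**Proof of Theorem 3.2.** The matrix $\bar M$ is an average of the matrices $F_2^\pi$, so $\lambda_{\min}(\bar M)\ge\lambda_0$. If it is singular, then $\hat\lambda=\lambda_0=0$. Assume now that it is positive definite.

Every policy satisfies $F_2^\pi\succeq\sum_sN_s\succeq\tau\bar M$. The program in Algorithm 1 and its dual are strictly feasible, so
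$$\tau=\min\Big\{\sum_{s,a}\langle M_{s,a},X_{s,a}\rangle:\ X_{s,a}\succeq0,\ \sum_aX_{s,a}=X\text{ for all }s,\ \langle\bar M,X\rangle=1\Big\}.$$
In particular $\tau\ge0$, and hence $\hat\lambda\le\lambda_0$. The dual feasible set is bounded and has an explicit rational relative interior point, with all $X_{s,a}$ equal to the same multiple of $I$. Its inner and outer radii have polynomial bit length, so the ellipsoid method computes $\tau$ in polynomial time.

It remains to show $\sqrt\kappa\le\sqrt{\kappa^*}+\sqrt\tau$. Take an optimal dual solution, and factor $M_{s,a}=L_{s,a}^\top L_{s,a}$ with $L_{s,a}\in\mathbb R^{b\times d}$. Every policy satisfies $F_2^\pi\succeq\kappa\bar M$, so
$$\sum_s\min_a\|L_{s,a}u\|^2\ge\kappa\,u^\top\bar Mu\quad\text{for every }u.$$
For $u\sim\mathcal N(0,X)$, the right side has expectation $\kappa$.

For a fixed $s$, represent $u$ as $\sum_au_a$ with independent $u_a\sim\mathcal N(0,X_{s,a})$. The vector $G$ with blocks $G^a=L_{s,a}(u-u_a)$ is zero or belongs to $\mathcal G$. Therefore
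$$\mathbb E\min_a\|G^a\|^2\le\frac{\kappa^*}A\sum_a\langle M_{s,a},X-X_{s,a}\rangle\le\frac{\kappa^*}A\sum_a\langle M_{s,a},X\rangle .$$
These bounds sum over $s$ to $\kappa^*$. Moreover,
$$\min_a\|L_{s,a}u\|\le\min_a\|G^a\|+\Big(\sum_a\|L_{s,a}u_a\|^2\Big)^{1/2},$$
and the second moments of the last term sum over $s$ to $\tau$. Minkowski's inequality gives $\sqrt\kappa\le\sqrt{\kappa^*}+\sqrt\tau$. □

**Proof of Theorem 3.5.** (a) For each $h$ and $s$, compute $\underline\rho_h(s)=\min_\pi\rho_h^\pi(s)$ by dynamic programming. Return
$$\underline\lambda=\min_h\lambda_{\min}\Big(\sum_{s\text{ passive}}\underline\rho_h(s)\phi(s)\phi(s)^\top\Big).$$
Proposition 2.1 gives $\underline\lambda\le\lambda_0$.

Fix $h\ge2$ and $s'$, and write $\mathbb P_{h-1}(s'|s,a)=\langle\phi(s,a),\nu\rangle$. These probabilities lie in $[0,\|\nu\|]$. If $\nu\ne0$, then any two policies $\pi,\pi'$ satisfy
$$\rho_h^\pi(s')\ge\frac{\mathbb E_\pi\langle\phi(s_{h-1},a_{h-1}),\nu\rangle^2}{\|\nu\|}\ge\lambda_0\|\nu\|\ge\lambda_0\,\rho_h^{\pi'}(s').$$
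So $\underline\rho_h(s')\ge\lambda_0\rho_h^{\pi'}(s')$. This is also true if $\nu=0$ or $h=1$. Hence $\underline\lambda\ge\lambda_0^2$.

(b) Take the matrices $L_{s,a}$ and the integer $N$ from the proof of Theorem 3.3, with $A=2$, $b=1$ and accuracy $1/10$. The vectors $x_{s,a}=L_{s,a}^\top/N$ lie in the unit ball of $\mathbb R^m$. For a far formula, $\mathbb E_s\,x_{s,\sigma_s}x_{s,\sigma_s}^\top\succeq I/(4N^2)$ for all $\sigma$. For a satisfiable formula, one of these matrices is singular.

Map the unit ball into the simplex of $\mathbb R^{m+1}$ by $\psi_i(x)=(1+x_i)/(2m)$ for $i\le m$, with the last coordinate taking the remaining mass. Then $(x,1)=T\psi(x)$ for an invertible matrix $T$ with $\|T\|\le4m$. Let $\Lambda_\sigma$ be the second-moment matrix of $\psi(\pm x_{s,\sigma_s})$ for uniform $s$ and a uniform sign. For a far formula, every $\Lambda_\sigma\succeq\beta I$, where $\beta=1/(64m^2N^2)$. For a satisfiable formula, some $\Lambda_\sigma$ is singular.

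Choose a polynomially bounded $d$ with $d\ge\max\{2n+m+1,\ 2/\beta,\ (n/\beta)^{1/\varepsilon}\}$ and $d^{1-\varepsilon}>2$. Reserve $m+1$ core coordinates for the range of $\psi$, and label $2n$ other coordinates by the pairs $(s,a)$. The initial distribution gives probability $1/(2d)$ to each passive state $[e_j]$, $j\in[d]$. It gives probability $1/(2n)$ to each state $s\in[n]$, where action $a$ has feature $e_{s,a}$.

Attach a distribution $\nu_j$ to each coordinate. For $j=(s,a)$, it draws $[\psi(\pm x_{s,a})]$ with probability $\omega=1/(\beta d)\le1/2$, and otherwise a uniform non-core state $[e_i]$. Every other $\nu_j$ is uniform on the non-core states $[e_i]$. Set $\mathbb P_h(\cdot|s,a)=\sum_j\phi_j(s,a)\nu_j$. All features lie in the simplex, so this is a low-rank environment.

We have $F_1=I/(2d)$. The matrix $F_2^\pi$ is block diagonal, and its non-core block dominates $I/(2d)$. If $\pi_1$ makes the selection $\sigma$, the core block is
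$$\frac\omega2\Lambda_\sigma+E,\qquad0\preceq E\preceq\frac{n\omega}dI,$$
where $E$ comes from the initial states $[e_{s,a}]$. So a far formula gives $\lambda_0=1/(2d)$. A satisfiable formula gives $\lambda_0\le n/(\beta d^2)\le d^{-2+\varepsilon}$. □

**Proof of Theorem 3.6.** Minimizing over $z$ for each test vector shows that
$$\frac1\varrho=\max_{u\ne0}\frac{\sum_{s\ge1}|u^\top B_su|}{u^\top B_0u}.$$
Choose a rational $\alpha$ with $\|\alpha\|_1=1$, and $\delta>0$, such that $\mathbb E|\sum_i\alpha_i\xi_i^2|+\delta<1/c$. Apply Lemma 4.2 with $Z$ uniform on $\{\pm e_1,\dots,\pm e_p\}$ and $f(y)=p\,|\sum_i\alpha_iy_i^2|$.

Let $B_0$ be the matrix of $q$. Let $B_s=(p/n)\,Y_s^\top\operatorname{diag}(\alpha)Y_s$, which has rank at most $p$. The ratio above is then $\mathbb E_sf(Y_su)/q(u)$.

For a satisfiable formula, the ratio reaches $\mathbb Ef(Z)=1$, so $\varrho\le1$. For a far formula, it is at most $\mathbb Ef(G)+\delta<1/c$ for every $u$, so $\varrho>c$. Any number in $[\varrho/c,\varrho]$ distinguishes the two cases. □
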